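\documentclass[aps,nofootinbib]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\C}{\mathbb C}

\begin{document}

\title{Maximum configuration entropies of Boltzmann form for arbitrary finite Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The maximum configuration entropy of a memoryless process is Shannon's functional. That of a driven sample space reducing process is a signed sum of terms $\ell\log\ell$, with each $\ell$ linear in the histogram. We say that such entropies have Boltzmann form, and we determine all irreducible discrete-time Markov chains with finitely many states whose entropy has it. No ordering of the states is assumed, and there may be any number of driving and relaxing processes. The entropy has Boltzmann form exactly when the chain, possibly after reversing time along some of its excursions, decomposes into two kinds of building blocks. The first is a single branching or merging step, from which sample space reducing processes are built. The second is the reversible random walk on a ring of odd length, up to rescaling and principal pivots. The decomposition gives the entropy explicitly. The proof counts the complex branches of the Legendre transformation by means of matroid connectivity.
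\end{abstract}

\maketitle

\section{Introduction}

Boltzmann's entropy is useful because it can be written down. For independent samples the number of sequences with a given histogram is a multinomial coefficient, whose logarithm yields $-\sum_ip_i\log p_i$. The same prescription defines a \emph{maximum configuration} (MC) entropy for processes with memory \cite{HTG}, but it seldom yields a formula.

Sample space reducing (SSR) processes are an exception. For slow driving \cite{Faces},
\begin{equation}
S_{\rm MC}(p)=-\sum_{i=2}^W\left[p_i\log\frac{p_i}{p_1}+(p_1-p_i)\log\frac{p_1-p_i}{p_1}\right].
\label{ssr}
\end{equation}
Hanel and Thurner found an expression of the same kind for state-dependent driving \cite{HT}, and thermodynamic potentials have since been derived from it \cite{Hofer}. They suggested that systems with many interacting drivers and relaxations can be treated likewise. Here we find out how far such formulas reach.

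Any Markovian combination of finitely many driving and relaxing processes is a Markov chain, in which the events to be counted can be represented by states. So let $A_{ji}=p(i|j)$ be an irreducible transition matrix on $W$ states. The probability of visiting frequencies $p$ after $N$ steps is of exponential order $e^{N\psi(p)}$, where \cite{DV}
\begin{equation}
\psi(p)=\inf_{v>0}\sum_jp_j\log\frac{(Av)_j}{v_j}.
\label{psi}
\end{equation}
We consider $\psi$ on the cone of marginals of positive stationary flows on the allowed transitions, where the infimum is attained. This is the MC functional $S_{\rm MC}-S_{\rm cross}$ of \cite{HT}, and the cross-entropy is linear in $p$. We say that $\psi$ has \emph{Boltzmann form} if
\begin{equation}
\psi(p)=\ell_0(p)-\sum_{\alpha}\ell_\alpha(p)\log|\ell_\alpha(p)|
\label{boltz}
\end{equation}
for finitely many real linear forms. Coefficients of either sign can be absorbed in the $\ell_\alpha$. Theorem~\ref{main} lists all chains with this property. Three lines of earlier work are closest to it.

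\begin{itemize}
\item In algebraic statistics, expressions like (\ref{boltz}) belong to models with a rational maximum likelihood estimator \cite{Kapranov,Huh}. For two-way tables with structural zeros, these are the models with doubly chordal support \cite{CS}. For weighted tables the number of critical points is the beta invariant of a matroid \cite{CHKO}, which is one for series-parallel matroids \cite{Brylawski}. In a table, row and column sums vary independently. Along a trajectory they are equal, and this is what makes our problem different. Further solvable cases appear, and a bad submatrix cannot be isolated, because the trajectory has to return to it.
\item For particular graphs, such as a path with one loop, the chain of maximal entropy with a given stationary distribution has been computed \cite{BCN}.
\item Occupation statistics depend only on principal minors; see \cite{Pemmasani} for continuous time. Matrices with equal principal minors are related by partial transpositions \cite{Loewy,CGGR}. These are the reversals used below.
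\end{itemize}

We also borrow two ideas: degenerating critical points by letting data vanish \cite{GR}, and decomposing along tight cuts as in matching theory \cite{Lovasz87}.

\section{The Sample Space of Solvable Processes}

\subsection{Building Blocks}

Let $A$ be nonnegative and irreducible. State $j$ has a row $j^-$ (departures) and a column $j^+$ (arrivals). The nonzero entries define a bipartite graph on the rows and columns. We call its connected components, viewed as submatrices, \emph{kernels}. Two members of a kernel lie in the same \emph{class} if they can be linked by steps that join $j^-$ to $j^+$ or join two members of another kernel. We use two operations.

\emph{Splitting.} Suppose that a kernel has the form $\left(\begin{smallmatrix}A_1&ab^T\\0&A_2\end{smallmatrix}\right)$, where $A_1$ and $A_2$ each have at least two rows and columns in total (possibly no rows, or no columns). Route the transitions $ab^T$ through a new state. The kernel is replaced by $(A_1\ a)$ and $\binom{b^T}{A_2}$. The frequency of the new state is a linear function of $p$.

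\emph{Reversal.} Suppose that the states fall into two sets $X,Y$ with transitions of rank one in both directions. Put
\begin{equation}
\begin{pmatrix}A_X&ab^T\\cd^T&A_Y\end{pmatrix}\ \longmapsto\
\begin{pmatrix}A_X&ac^T\\bd^T&A_Y^T\end{pmatrix}.
\label{rev}
\end{equation}
This runs every excursion into $Y$ backwards. It preserves the weights and histograms of closed trajectories.

A kernel is a \emph{star} if it has one row or one column. It is a \emph{ring} if every class consists of one row and one column, and the resulting square matrix $R$ has the following property. After rescaling coordinates, and exchanging $v_j$ with $(Rv)_j$ for some indices $j$ (a principal pivot), the space $\{(v,Rv)\}$ becomes $\{(v,Cv)\}$, where $C$ is the adjacency matrix of an undirected cycle of odd length at least three.

\begin{theorem}\label{main}
The MC functional of an irreducible Markov chain on finitely many states has Boltzmann form if and only if a sequence of reversals, followed by a sequence of splittings, turns its transition matrix into one whose kernels are all stars or rings.

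In that case $\psi$ is, up to a linear term, a sum over these kernels. A star with one row and column frequencies $c_i$ contributes $-\sum_ic_i\log(c_i/\sum_kc_k)$. A star with one column contributes nothing. A ring contributes
\begin{equation}
\sum_jp_j\log|p_j|-2\sum_j\varphi_j\log|\varphi_j|,\qquad \varphi_{j-1}+\varphi_j=p_j,
\label{ring}
\end{equation}
where $p_j$ is the frequency of its $j$th row, with a minus sign for the pivoted indices.
\end{theorem}

\subsection{Three Examples}

A slowly driven SSR process splits into stars. Each run passes the levels $i=W,\dots,2$, and at each level it either visits state $i$ or does not. Every level has frequency $p_1$, which gives (\ref{ssr}).

The symmetric walk on a triangle is a ring, with $\varphi_1=(p_1+p_2-p_3)/2$ and cyclic permutations.

Finally, sample uniformly from $\Omega(1)=\{1,2,3,4\}$, $\Omega(2)=\{3,4\}$ and $\Omega(3)=\Omega(4)=\{1,2,4\}$. Reversing $Y=\{3,4\}$ gives $\Omega(3)=\{1,2\}$ and $\Omega(4)=\{1,2,3,4\}$, and this process splits into stars. In the last two examples the original support is not doubly chordal.

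\section{Legendre Structure}

\subsection{Systems and Their Solutions}

The induction needs a wider class than Markov chains. A \emph{system} is a subspace $L\subseteq\C^E$ with a partition of $E$ into $K$ \emph{blocks}. A block of size two is a \emph{pair}, and a larger block is \emph{big}. We use the standard terms \cite{Oxley} for the matroid of the coordinate functions $z_e$ on $L$. Its rank is $r$, and $\kappa(S)=r(S)+r(E-S)-r(E)$. The deletion $L\backslash e$ forgets $z_e$, the contraction $L/e$ sets $z_e=0$, and the dual is $L^\perp$. A connected system is \emph{3-connected} if $|E|\ge4$ and $\kappa(S)\ge2$ whenever $|S|,|E-S|\ge2$. It then has no parallel or series elements, and all $L\backslash e$ and $L/e$ are connected.

Products of vectors are entrywise. A \emph{solution} is a point $(z,y)\in L\times L^\perp$ whose \emph{weight} $\lambda=zy$ sums to zero on every block. If no $z_e$ vanishes, $z$ is then a critical point of $\sum\lambda_e\log z_e$ on $L$. Weights lie in the space $\Lambda$ of vectors with zero sum on every block and every matroid component. We identify solutions that differ by scalings $(sz,y/s)$ on components.

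A solution is \emph{nondegenerate} if the differential of $(z,y)\mapsto zy$ on $L\times L^\perp$ kills only these scalings. It is \emph{regular} if the only vectors $\theta$ that are constant on blocks and satisfy $\theta z\in L$ are the constants. The regular solutions form a vector bundle over an open subset of $L$. They are therefore an irreducible variety, of dimension $|E|-K+1$ before scalings. A regular nondegenerate solution persists when $\lambda$ moves in $\Lambda$.

A system is \emph{irreducible} if it has no loops or coloops and carries integers $n_B$, one for each block, with $n(E)=r(E)$ and
\[
o(S):=r(S)-n(S)\ge1
\]
for every proper nonempty union $S$ of blocks. Then $1\le n_B<|B|$ and $\kappa(S)=o(S)+o(E-S)$. The dual is irreducible, with the integers $|B|-n_B$ and with $o^*(S)=o(E-S)$. By Rado's theorem there is a basis with $n_B$ elements in each block. In this basis $L=\{(v,Av)\}$, and $o(S)$ is the rank of the submatrix with rows in $S$ and columns outside $S$. Thus irreducible systems of pairs come from irreducible complex square matrices, with blocks $\{j^+,j^-\}$. Their components are the kernels.

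If regular solutions exist, their weights are dense in a \emph{linear} subspace. Indeed, let $x$ collect the ratios of nonzero coordinates within blocks. The points $(x,\lambda)$ fill the conormal variety of the image of $L$, in logarithmic coordinates, and this variety is Lagrangian. Hence a generic fibre of $\lambda$ has a constant tangent space, the annihilator of the tangent space of the image at $\lambda$. The fibre is algebraic, so this subspace is rational, and thus independent of $\lambda$.

\begin{lemma}\label{matrix}
Let $A\ne0$ be an irreducible complex matrix and $f(x)=\det(I-{\rm diag}(x)A)$. Then $x_j=v_j/(Av)_j$ maps projective space birationally onto $\{f=0\}$. Generic $v$ gives a solution that is regular for both $L$ and $L^\perp$, with $\lambda_{j^+}\propto x_j\partial_jf$. These weights are dense in $\Lambda$.
\end{lemma}

\begin{proof}
The polynomial $f$ is irreducible and involves every variable \cite{Schneider}. So at a generic zero the adjugate has rank one, with nonzero diagonal entries $-x_j\partial_jf$. This gives all claims but the last.

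For the last, let $\sum w_jx_j\partial_jf$ vanish on $\{f=0\}$. It is then a multiple of $f$, hence zero, so $w(S)=0$ whenever $\det A_S\ne0$. Suppose that $S$ is a shortest directed cycle with $w(S)\ne0$. As $\det A_S=0$, a second permutation of $S$ runs along nonzero entries. Each of its new arcs closes a shorter cycle with a part of $S$, and these cycles together cover all vertices equally often. This forces $w(S)=0$, a contradiction. So $w$ sums to zero on all cycles. Summing along paths gives $w_j=\sigma(j^+)-\sigma(j^-)$ with $\sigma$ constant on kernels, and $w$ annihilates $\Lambda$.
\end{proof}

To \emph{complete} a big block $B$, add as a direct summand a generic subspace of dimension $|B|-n_B$ on a copy of $B$, and replace $B$ by the pairs consisting of an element and its copy.

\begin{lemma}\label{complete}
Completing all big blocks of an irreducible system gives an irreducible matrix. A generic regular solution of $L$ is also regular for $L^\perp$.
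\end{lemma}

\begin{proof}
A proper nonempty set of pairs of the completion meets $E$ in a set $S$. Its value of $o$ is
\[
r(S)-\#\{\text{old pairs in }S\}-\sum_{B\text{ big}}\max(0,n_B-|B-S|).
\]
Let $S^+$ consist of these old pairs and the blocks with a nonzero term. The value is at least $o(S^+)$. It equals $r(S)\ge1$ if $S^+=\emptyset$, and it equals the dual rank of $E-S$ if $S^+=E$. This proves irreducibility. A vector $\theta$ extends to the copies, so the solutions in Lemma~\ref{matrix} restrict to solutions that are regular on both sides.
\end{proof}

We use the following theorem of Lov\'asz \cite{Lovasz77}. For nonzero subspaces $V_i$ and a generic hyperplane $H$, the dimension of $\sum_i(V_i\cap H)$ is the minimum of $\sum_t(\dim\sum_{i\in I_t}V_i-1)$ over all partitions $(I_t)$ of the indices.

\begin{lemma}\label{exist}
Let $L\neq0$ be a system, with loops and coloops allowed, such that
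\begin{equation}
\sum_t\big(r(E_t)-1\big)\ge r(E)
\label{Z}
\end{equation}
for every partition of $E$ into at least two unions of blocks. Then a generic $\lambda\in\Lambda$ has a positive finite number of regular solutions, all nondegenerate. The vectors $z$ and $y$ of all regular solutions span $L$ and $L^\perp$.
\end{lemma}

\begin{proof}
For generic $z$, let $P_B$ be the space of functionals in the span of $B$ that vanish at $z$, and let $D(S)=\dim\sum_{B\subseteq S}P_B$. Lov\'asz's theorem and (\ref{Z}) give
\begin{equation}
D(E)=r(E)-1<D(S)+D(E-S)
\label{D}
\end{equation}
for proper nonempty unions $S$. The equality says that $z$ is regular. The vectors $y$ that complete $z$ to a solution form the space $\mathcal Y$ of linear relations whose part in each block $B$ lies in $P_B$.

If $b$ annihilates $\mathcal Y$ for all generic $z$, then $b-\theta(z)z\in L$ with $\theta(z)$ constant on blocks. Differentiating in $z$ shows that $\theta\mathcal Y\subseteq\mathcal Y$. So $\mathcal Y$ splits along the level sets of $\theta$. By (\ref{D}) there is only one level set, and $b\in L$.

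If $w$ annihilates all weights, then $(w-\theta(z))z\in L$. Take as coordinates the ratios to a fixed non-loop element of each block, and consider a minimal algebraically dependent set of ratios. By Lov\'asz's theorem their numerators and denominators form an irreducible system of pairs. By Lemma~\ref{matrix}, the same equation holds in that system with some $\theta$ independent of $z$, and its solution $\theta$ is unique up to an additive constant. So $\theta_B-\theta_{B'}$ is independent of $z$ whenever such a set meets $B$ and $B'$. By (\ref{D}) these sets link all blocks. We may therefore take $\theta$ independent of $z$. Then $w-\theta$ is constant on components, and $w$ annihilates $\Lambda$.

The weights are thus dense in $\Lambda$. With $c$ components, both $\Lambda$ and the regular solutions modulo scaling have dimension $|E|-K-c+1$. Generic smoothness finishes the proof.
\end{proof}

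Irreducible systems satisfy (\ref{Z}). Their \emph{degree} is the generic number of regular solutions. It is invariant under duality by Lemma~\ref{complete}. For a chain it counts the branches of the Legendre transformation $p\mapsto x$.

\begin{lemma}\label{degone}
If $\psi$ has Boltzmann form, then the chain and all matrices obtained from it by reversals have degree one.
\end{lemma}

\begin{proof}
A positive $v$ minimizes (\ref{psi}) at $p_j=\lambda_{j^+}$, and there $d\psi=-\sum\log x_j\,dp_j$. By (\ref{boltz}), for every direction $d$ tangent to the cone,
\[
\sum_jd_j\,d\log x_j=\sum_\alpha\ell_\alpha(d)\,d\log\ell_\alpha(p).
\]
This identity extends to all regular solutions by Zariski density. Two local branches $x(p)$ therefore differ by scalings and a constant factor $\zeta$. Hence $f(\zeta x)=f(x)$. The series $-\log f=\sum_N{\rm tr}({\rm diag}(x)A)^N/N$ has a positive coefficient at the histogram of every closed trajectory. So $\zeta$ has product one on every cycle. As in Lemma~\ref{matrix}, it comes from a scaling, and the branches agree. Reversals preserve this series, hence $f$ and the degree.
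\end{proof}

\subsection{Pieces and Reversals of Systems}\label{pieces}

A system has two kinds of \emph{pieces}. A component is a piece, and its blocks are the classes obtained by linking blocks through the other components. If $L$ is connected and $\kappa(S)=1$ with $|S|,|E-S|\ge2$, then $L$ is the 2-sum of two connected pieces, glued along a new coordinate. In each piece, the new element and all blocks meeting the other side fuse into one block. For matrices, this is a splitting.

Pieces of irreducible systems are irreducible, since each bipartition of their blocks comes from one of $L$ and inherits its values of $o$. Regular solutions restrict to regular solutions, since $\theta$ extends. The space $\Lambda$ is the cycle space of the graph whose edges $e$ join a block to a component, and it maps onto the weight space of each piece.

\emph{Pieces inherit degree one.} The rational solution of $L$ restricts to a solution that is algebraic in the weights of the piece. It is therefore constant on the fibres of this linear map, and gives a rational section of the irreducible variety of regular solutions.

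\begin{proof}[Proof of sufficiency in Theorem~\ref{main}]
Reversals preserve $\psi$. At the minimizer in (\ref{psi}), which is regular by the Perron--Frobenius theorem, $\psi=-\sum_e\lambda_e\log|z_e|$. This is additive over pieces, because the two copies of a new coordinate have opposite weights. In a star with one column all $z_e$ are proportional. In a star with one row, $z_e$ is proportional to $\lambda_e$ up to fixed factors. For an odd cycle the left and right null vectors agree by symmetry, so we may scale to $p_j=v_j(v_{j-1}+v_{j+1})$. Then $\varphi_j=v_jv_{j+1}$, and $-\sum p_j\log|v_j^2/p_j|$ equals (\ref{ring}).
\end{proof}

A proper nonempty union of blocks is \emph{tight} if $o=1$. A \emph{cut} is a partition of $E$ into two tight sets $X,Y$, neither of which is a pair. The projections $L_X$ and $L_Y$, modulo the vectors supported on one side, give the same plane $G$, and $L=L_X\times_GL_Y$. Likewise $L^\perp$ is glued along $G^*$, which an area form identifies with $G$. The \emph{reversal} of $Y$ is $L_X\times_G(L^\perp)_Y$.

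In a basis with $n_B$ elements in each block this is (\ref{rev}), up to signs, so it preserves irreducibility. Reversing $X$ instead gives the dual. A cut of a piece comes from a cut of $L$, and reversing the latter changes the other pieces at most by duality. From now on, a reversal of $L$ means the result of any finite sequence of these operations, including $L$ itself.

Call a connected system \emph{assembled} if repeated 2-sum decomposition breaks it into rings and pieces with at most three elements. This property is self-dual. Necessity in Theorem~\ref{main} follows from Lemma~\ref{degone} by applying the next statement to one kernel after another.

\begin{proposition}\label{prop}
If all reversals of a connected irreducible system have degree one, then one of them is assembled.
\end{proposition}

We use induction on $|E|$ and assume $|E|\ge4$. If some reversal is a 2-sum, apply the induction hypothesis to its two pieces in turn. We may thus assume that \emph{every reversal of $L$ is 3-connected}. We show that $L$ is a ring if it has no cut, and then that it has no cut.

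\section{Rarely Visited States}

In this section $L$ is irreducible, 3-connected and of degree one. The \emph{line} of a pair $j$ is its span. A \emph{host} of an element on this line is a tight set $S\subsetneq E-j$ that spans the element. A \emph{witness} for an element $e$ consists of two disjoint tight sets $S,S'$ that both span $e$, with $S\cup S'\ne E$. A pair is \emph{thick} if it is the intersection of two strictly larger tight sets, and \emph{thin} otherwise. We often write $+$ for a disjoint union. Submodularity of $r$ gives three rules.

\begin{itemize}
\item[(T1)] If two tight sets meet and do not cover $E$, their union and intersection are tight. The intersection spans everything that both span.
\item[(T2)] For a witness, $U=S\cup S'$ is tight, and the two spans meet only in the multiples of $z_e$. Let $T$ be tight with $T\cup U\ne E$. If $T$ meets both sides, then $(T\cap S,T\cap S')$ is a witness for $e$, because these two sets and their union are tight. If $T$ meets only $S$, then $(S\cup T,S')$ is a witness.
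\item[(T3)] A tight set that avoids a pair $j$ and spans its line equals $E-j$. Hence hosts of different elements on the line are disjoint or cover $E-j$.
\end{itemize}

\subsection{Pairs}

\begin{lemma}\label{pair}
Suppose that neither element of the pair $\{e,e'\}$ has a host. Then one of the minors $L\backslash e/e'$ and $L/e\backslash e'$ is disconnected. If moreover $L$ has no cut, then all blocks are pairs, and $L$ comes from a symmetric matrix after rescaling.
\end{lemma}

\begin{proof}
Both minors are irreducible, because there are no hosts. Let $N=L\backslash e/e'$ have components $Z_1,\dots,Z_c$. On $N$ and $N^\perp$ write $z_e=\sum a_k$ and $y_{e'}=\sum b_k$, according to the components. The functionals $a_k,b_k$ are nonzero, since $L/e'$ and $L\backslash e$ are connected. Take a generic regular solution of $N$ and extend it by $z_{e'}=y_e=0$. Then $\gamma_k=a_kb_k\ne0$.

Now give $e,e'$ small weights $p,-p$ and keep all other weights. Where $z_ey_{e'}\ne0$,
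\[
-\lambda(Z_k)/p=\alpha_k-\beta_k+O(p),\qquad \alpha_k=a_k/z_e,\quad\beta_k=b_k/y_{e'}.
\]
The relative scalings of the components must therefore satisfy $\alpha=\beta$, that is, $\alpha_k\propto\pm\sqrt{\gamma_k}$. Every sign choice with nonzero sum gives such a scaling. The Jacobian in the logarithmic scalings is $2({\rm diag}\,\alpha-\alpha\alpha^T)$, and its kernel consists of the constants. By the implicit function theorem, each choice, modulo a global sign, gives a different nondegenerate solution of $L$. These solutions are regular, because their limits are: $\theta$ is constant off the pair by regularity in $N$, and $e$ is not a coloop.

At most half of the sign choices have sum zero. So degree one forces $c=1$, or $c=2$ and $\gamma_1=\gamma_2$. If both minors were connected, we would obtain two solutions with the same weight and different limits. This proves the first claim, and we may assume that $c=2$ and $\gamma_1=\gamma_2$ identically.

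Complete $L$ to a matrix $A$ in which $e,e'$ are the last row and column. Deleting them leaves an irreducible matrix $A'$. Let $a^1,a^2$ and $b^1,b^2$ be the parts of this row and column on $Z_1,Z_2$. By Lemma~\ref{matrix}, the identity $\gamma_1=\gamma_2$ says that
\[
a^1\,{\rm adj}(\Delta-A')\,b^1-a^2\,{\rm adj}(\Delta-A')\,b^2
\]
vanishes for all diagonal $\Delta$ with $\det(\Delta-A')=0$. It has smaller degree than this irreducible determinant, so it is zero.

Border $A'$ by two new states with rows $a^k$, columns $b^k$, zero diagonal, and generic entries between them. Call the result $\tilde A$. We have shown that exchanging the new states preserves all principal minors.

Suppose that $L$ has no cut. Then neither has $A$, since the new summands only add to $\kappa$. Nor has $\tilde A$. A cut separating the new states is excluded by the generic entries, the two new states alone have independent rows, and any other cut would be one of $A$.

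Loewy's theorem \cite{Loewy} states that an irreducible matrix of order at least four without a cut is determined by its principal minors, up to diagonal similarity and transposition. Similarity without transposition would be scalar on $A'$ and make $a^1,a^2$ proportional. So transposition occurs. After a diagonal similarity, $A'$ is then symmetric, $a^2=d(b^1)^T$ and $a^1=d(b^2)^T$, with one constant $d$. Thus $A$ is diagonally similar to a symmetric matrix, and exchanging the two elements of every pair permutes its components. It would map the copy of a big block onto a proper subset of the component $E$. Hence there are no big blocks.
\end{proof}

\begin{lemma}\label{symm}
If $L$ has no cut and some pair has no host for either element, then $L$ is a ring.
\end{lemma}

\begin{proof}
By Lemma~\ref{pair}, $L$ is symmetric. This holds, after rescaling, in every \emph{transversal} basis, meaning one that contains one element of each pair. A symmetric irreducible matrix has a disconnected matroid exactly when its graph is bipartite. In particular $K\ge3$, since one minor is disconnected.

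If $K=3$, we may take unit off-diagonal entries and diagonal $(0,0,c)$. Then
\[
f=1-cx_3-x_2x_3-x_1\big(x_2+x_3+(2-c)x_2x_3\big).
\]
Both minors at the first pair are irreducible, and both are connected unless $c=0$ or $c=2$. The first case is the triangle, and the second is its pivot on $\{1,2\}$.

Let $K\ge4$. By symmetry, tight sets have tight complements, so they are pairs or complements of pairs. There are then no hosts. By Lemma~\ref{pair}, each pair $j$ has an element $c_j$ whose contraction, with deletion of its partner, leaves a bipartite graph. Odd principal minors of this graph vanish. So all transversal bases containing $c_j$ contain the same number of $c$'s modulo two. By irreducibility of the minor, any two $c$'s lie in a common transversal basis. Thus only the transversal with no $c$'s can have the other parity.

Choose a transversal basis with as many $c$'s as possible, at the set $S$ of pairs. The matrix vanishes on the complement of $S$, by maximality. No odd principal minor other than the one on $S$ can be nonzero. The graph is not bipartite, and a loop or chordless odd cycle has nonzero determinant. So $S$ is its only loop or chordless odd cycle.

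A vertex outside $S$ has at least two neighbours, by 3-connectivity, and they lie in $S$. Some arc between consecutive neighbours has odd length and gives another chordless odd cycle. Hence there is no vertex outside $S$.
\end{proof}

\subsection{Big Blocks}

\begin{lemma}\label{big}
Let $e,g$ be distinct elements of a big block $B$. Suppose that $e$ has no witness, or lies on the line of a thin pair. Then the rational function $z_e/z_g$ of $\lambda$ vanishes on the hyperplane $\lambda_e=0$.
\end{lemma}

\begin{proof}
We start with a lifting statement. Let $N$ be a connected system and $s$ an element of a big block, such that $N\backslash s$ or $N/s$ satisfies (\ref{Z}). \emph{Then $N$ has a regular nondegenerate solution at a generic weight with $\lambda_s=0$.}

If the minor is connected, extend its generic regular solution by $y_s=0$ or by $z_s=0$, respectively. The other factor of $\lambda_s$ is nonzero by Lemma~\ref{exist}, so nondegeneracy is preserved.

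Suppose instead that $N\backslash s$ has components $Z_1,\dots,Z_c$ with $c\ge2$. Write $z_s=\sum a_k$ as before, so that $\lambda(Z_k)=-y_sa_k$. By (\ref{Z}) no $Z_k$ is a union of blocks. So there is a weight $\mu$ of $N$ with $\mu_s=0$ and all $\mu(Z_k)\ne0$. Scale a generic regular solution of the minor, of weight $\lambda^0$, so that $a_k=-\mu(Z_k)$. Local coordinates on $N\times N^\perp$ at this point are $y_s$, the $a_k$, and all but one of the weights in each $Z_k$. Taking $y_s=\varepsilon$ gives a nondegenerate solution of weight $\lambda^0+\varepsilon\mu$. For $N/s$, exchange the roles of $z$ and $y$. In every case, regularity passes from the minor to $N$, and then to nearby points.

Suppose now that $e$ has no witness. Assume first that no two disjoint tight sets span $e$. Then $L/e$ satisfies (\ref{Z}), and its solutions lift with $z_e=0$. This proves the claim.

If two disjoint tight sets do span $e$, they are complementary. Lemma~\ref{big} is used only when $L$ has no cut, and we prove it under that assumption. Then one of the two sets is a pair $j$, and $e$ has no host. So it remains to treat $e$ on the line of a pair $j=\{s,s'\}$, where either $e$ has no host, or $e$ has a host and $j$ is thin.

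Normalize $z_{s'}=z_s+z_e$. Let $N=L/e\backslash s'$, with $s$ replacing $e$ in $B$. This system is connected, because $s'$ is parallel to $s$ in $L/e$. If $e$ has no host, then $N\backslash s$ satisfies (\ref{Z}), since no proper tight subset of $E-j$ spans $e$. If $j$ is thin, then $N/s$ satisfies (\ref{Z}). Indeed, its rank is $r(E)-2$, the rank of a part $E_t$ is $n(E_t)+o(E_t+j)-1$, and at most one of the sets $E_t+j$ is tight. So the lifting statement applies to $N$.

Let $N_u$ be the hyperplane $\{z_e=uz_s\}$ of $L$, with $e$ and $s'$ forgotten. Thus $N_0=N$. Take a solution $(z,\tilde y)$ of $N_u$ with weight $\lambda_e$ on $s$. On $L$ we have $\tilde y=-\eta(z_e-uz_s)$ for a scalar $\eta$. Adding $\eta(z_e-uz_s)$ and a suitable multiple of $z_e+z_s-z_{s'}$ gives a solution of $L$ with weights $p,-p$ on $s,s'$, provided that
\[
\lambda_e=u\Big(\eta z_s+\frac{p}{1+u}\Big).
\]
For generic $p$, the implicit function theorem solves this near $u=\lambda_e=0$.

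The resulting solution is regular when $\lambda_e\ne0$. For if $\theta z\in L$, the relation among $e,s,s'$ forces $\theta_B=\theta_j$, so $\theta z\in N_u$. Finally, $z_e=uz_s\to0$ as $\lambda_e\to0$, while $z_g$ stays nonzero because $\lambda_g$ does.
\end{proof}

The no-cut assumption made in this proof is part of the hypothesis of Lemma~\ref{big}, and it is in force throughout the next section.

\section{Processes Without a Cut}\label{nocut}

Let $L$ have no cut. By Lemma~\ref{symm} we may assume that each pair $j$ has an element $e_j$ with a host $S$. Then the other element $e_j'$ has the host $E-j-S$ in the dual system. We derive a contradiction.

Suppose first that $L$ consists of three pairs. Each $e_j$ lies on another line, and no two elements are parallel. So the incidences are cyclic, and the matrix is a directed triangle with three loops. Its solutions are all regular. They correspond to the flows $\varphi$ around the triangle with $\varphi^3=c\prod_j(p_j-\varphi)$, for a constant $c\ne0$. This polynomial is irreducible, being linear in $p_1$ with coprime coefficients, and has degree at least two in $\varphi$. So this case is excluded.

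Let $J$ consist of the elements $e_j$, together with all elements of big blocks that have a witness and lie on no thin line. Define $J^*$ dually. The function $(z_e/z_g)(y_e/y_g)=\lambda_e/\lambda_g$ vanishes only to first order on $\lambda_e=0$. By Lemma~\ref{big} and its dual, every element of a big block therefore lies in $J$ or $J^*$. Hence
\[
|J|+|J^*|\ge2K.
\]
If $K=1$, there are no tight sets and both sets are empty. For $K\ge2$ the contradiction comes from the next lemma and its dual.

\begin{lemma}\label{count}
$|J|\le K-2$.
\end{lemma}

\begin{proof}
\emph{Step 1. Two elements of $J$ on the line of a pair $j$ have disjoint hosts.} Each has a host, namely a side of its witness that avoids $j$. If an element $e_i$ of another pair $i$ is on this line, then $i$ is its host. By (T3), $i$ is disjoint from a host of $e_j$, so $j$ is thick. Thus $j$ is thick whenever its line carries two elements of $J$. Write $j=U_1\cap U_2$.

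By (T3) we may assume that the hosts $S_1,S_2$ cover $E-j$. Their complements $T_1,T_2$ in $E-j$ are disjoint. If $U_1\supseteq T_2$ and $U_2\supseteq T_1$, or vice versa, then (T1) gives disjoint hosts inside $U_1$ and $U_2$. Otherwise one of the two, say $U_1$, contains neither $T_1$ nor $T_2$. It meets, say, $S_1$. Then $U_1\cap S_1$ is a host that does not contain $T_2$, and by (T3) it is disjoint from $S_2$.

For disjoint hosts $S_1,S_2$, the set $V=S_1+j+S_2$ is proper and tight. If it were $E$, both hosts would have tight complements, and $L$ would consist of three pairs.

\emph{Step 2. The inductive statement.} Partition the blocks into $m\ge2$ \emph{cells}, and let $I\subseteq J$ satisfy the following conditions.
\begin{itemize}
\item[(i)] Each element of $I$ has a witness made of cells.
\item[(ii)] If a pair $j$ is a cell, any two elements of $I$ on its line have disjoint hosts made of cells.
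\item[(iii)] If a pair $j$ is a cell, then $e_j\in I$, or $e_j$ has a host inside one cell.
\end{itemize}
We prove $|I|\le m-2$ by induction on $m$. The lemma is the case in which the cells are the blocks. All sets below are unions of cells.

\emph{Step 3. A minimal witness with a large side.} Suppose that some element of $I$ has an inclusion-minimal witness $(X,X')$ in which $X$ has at least two cells. Put $R=E-X-X'$. Since there is no cut, $E-X$ is not tight. By (T2) and minimality,
\begin{equation}
\text{a tight set that meets $X$ and $X'$ contains $X$ or $R$.}
\label{min}
\end{equation}
Form an \emph{inner} partition by merging $E-X$ into one cell, and an \emph{outer} partition by merging $X$. Both have fewer than $m$ cells, and together they have $m+2$.

We claim: \emph{if $V=S_1+j+S_2$ is as in Step 1 and $V\cup X=E$, then $E-X$ lies in $S_1$ or in $S_2$.}

Let $T$ be one of $S_1,S_2,S_1+j,S_2+j$. It does not contain $X$. If it misses $X$, then $V-T$ meets $X$, since $E-X$ is not tight. Then $E-T=X\cup(V-T)$ is tight, so $T$ is a pair. In particular both sets $S_i+j$ meet $X$, and by (\ref{min}) each contains $R$ if it meets $X'$.

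If both meet $X'$, then $R=j$. Then $V-j=S_1\cup X'\cup S_2$ is tight, contrary to (T3). So we may assume that $X'\subseteq S_1$ and $R\subseteq S_1+j$. If $S_1$ missed $X$, it would equal $X'$, and $E-X=S_1+j$ would be tight. So $S_1$ meets $X$ and contains $R$. This proves the claim.

Next, \emph{every $e\in I$ has an inner or an outer witness.} Let $(S,S')$ be a witness with union $U$. If $U\cup X\ne E$, then (T2) gives a witness inside $X$ or an outer one. Let $U\cup X=E$. If $X'$ meets both sides, (T2) gives a witness inside $X'$, which is outer. Otherwise, say $X'\subseteq S$. If $S$ meets $X$, it contains $E-X$ by (\ref{min}), and the witness is inner. If not, $S=X'$ has the tight complement $X\cup S'$, so it is a pair $j$. Then $e$ is the element witnessed by $(X,X')$, or (ii) gives a set $V$ containing a witness for $e$. Since $j\not\subseteq X$, the claim gives $V\cup X\ne E$, and we are in the first case.

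Assign $e$ to the inner partition if it has a witness inside $X$. Otherwise assign it to the outer partition if it has an outer witness, and to the inner one if it does not. Then (i) holds on both sides.

Condition (iii) holds too. If $e_j$ is assigned to the partition in which $j$ is merged, one side of its witness avoids the merged cell. That side is a host inside a single cell of the other partition.

For (ii), take two elements on the line of $j$, both assigned to the partition in which $j$ is a cell, and take $V$ as above.
\begin{itemize}
\item If $j\not\subseteq X$, then $V\cup X\ne E$. By (T3), $X$ meets at most one of the two hosts. We add $X$ to that host.
\item If $j\subseteq X$ and $V\cup X=E$, the hosts consist of inner cells, by the claim.
\item If $j\subseteq X$ and $V\cup X\ne E$, then (T2) and the assignment rule show that both elements have witnesses inside $X$. These contain hosts, which are disjoint by (T3).
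\end{itemize}
The induction hypothesis now gives $|I|\le(m+2)-4$.

\emph{Step 4. Witnesses consisting of two cells.} In the remaining case the elements of $I$ are distinct edges of a simple graph on the cells. Suppose $|I|\ge m-1$, so that $m\ge3$. A connected set of cells, other than an isolated vertex or all of $E$, is tight.

On a cycle, one cell and the remaining path span two common elements. By (T2) they cover $E$. All arcs of the cycle then have tight complements, so $L$ consists of three pairs, which is excluded. Hence the graph is a spanning tree. Every edge separates two tight sets, one of which must be a pair. So the tree is a star with centre $C$, and its leaves are pairs.

For each leaf $j$, the set $C$ spans $e_j$. This is clear if $e_j\in I$. Otherwise a host of $e_j$ lies in one cell, by (iii). That cell cannot be another leaf $i$, because $i+j$ and its complement would both be tight, and $L$ would again consist of three pairs. Now take two leaves $i,j$. The tight set $E-i-j$ has rank $r(E)-1$ and spans $e_i$ and $e_j$. So $e_i'$ and $e_j'$ are in series, contrary to 3-connectivity.
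\end{proof}

\section{Processes With a Cut}

Finally, let $(X,Y)$ be a cut, with gluing plane $G$. For distinct points $t,t'\in\mathbb P(G)$, let $X(t,t')$ be the system obtained by replacing $Y$ with a pair of functionals $e_t,e_{t'}$ on $G$ that vanish at $t$ and $t'$. Define $Y(t,t')$ likewise. These systems are smaller than $L$ and irreducible. A subset of $X$ has the same $\kappa$ in $X(t,t')$ as in $L$. So $X(t,t')$ is connected, and each of its 2-sum decompositions separates $e_t$ from $e_{t'}$.

An element $g\in X$ is \emph{attached at} $t$ if $z_g$ is a functional on $G$ that vanishes at $t$, or if $L_X$ contains a vector supported on $g$ that maps to $t$. In $X(t,t')$ this means that $g$ is parallel to $e_t$, or in series with $e_{t'}$. Reversal exchanges the two kinds of attachment. Two elements of $X$ and $Y$ attached at one point in the same way are parallel or in series in $L$. As all reversals are 3-connected,
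\begin{equation}
\text{no point is attached to both sides of a cut, in any reversal of $L$.}
\label{common}
\end{equation}

\subsection{Replacing One Side by a Pair}

Complete $Y(t,t')$, and let $\xi$ be the variables of its determinant other than that of the added pair. The determinant is linear in the latter. Generic $\xi$ determines a vector on the completion of $Y$ up to scale, with image $[h(\xi)]\in\mathbb P(G)$. Here $h=\sum h_\alpha\xi^\alpha$ is multiaffine with coefficients in $G$, and its two coordinates are the two coefficients of the determinant.

Call $(t,t')$ an \emph{edge} of $Y$ if $t=[h_\alpha]\ne t'=[h_\beta]$ for adjacent vertices $\alpha,\beta$ of the Newton polytope of $h$. Edges exist, since the determinant is irreducible.

If $g\in Y$ is attached at $t$, then some edge has $t$ as an end. Indeed, $g$ is a loop or coloop of $Y(t,t')/e_t\backslash e_{t'}$. So all monomials in the coordinate of $h$ that vanishes at $t$ have the same exponent of $\xi_g$. By irreducibility $h$ has a monomial with the other exponent, and its coefficient represents $t$.

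\begin{lemma}\label{edge}
If $(t,t')$ is an edge of $Y$, then $X(t,t')$ and all its reversals have degree one.
\end{lemma}

\begin{proof}
We first recall the Horn--Kapranov argument \cite{Kapranov,Huh}. The regular solution of $L$ is rational in $\lambda$ and satisfies $\sum\lambda_e\,d\log z_e=0$. Let $w$ be the vector of orders of $z$ along a prime divisor. Taking residues gives $w\cdot\lambda=0$ on the divisor. So either $w$ annihilates $\Lambda$, or the divisor is that hyperplane. Hence, for integer $d\in\Lambda$,
\[
z^d={\rm const}\prod_w(w\cdot\lambda)^{w\cdot d}.
\]
If $d$ is supported on $X$, the factors with nonzero exponent do not vanish at $\lambda_X+\nu$, for fixed $\nu$ supported on $Y$ and generic $\lambda_X$. So the ratios within the blocks of $X$ are continuous there.

Let $\tau([h_\alpha+sh_\beta])=s$, and put $F(\xi)=\log\tau([h(\xi)])$. A regular solution $z_X$ of $X(t,t')$ is a critical point of $\sum\lambda_g\log z_g+p\log\tau$. Let $\xi$ approach the toric orbit of the edge, subject to $F(\xi)=\log\tau(z_X)$. In logarithmic coordinates $\nabla F\to\beta-\alpha$. The point $(z_X,\xi)$ is critical for the weights $(\lambda_X,p\nabla F)$. For generic choices it gives a regular solution of $L$, whose weight tends to $\lambda_X+\nu$, with $\nu$ depending only on $p$.

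By continuity, $(\lambda_X,p)$ determines the ratios within the blocks of $z_X$. They determine $z_X$, because a generic vector of $L_X$ is regular by Lov\'asz's theorem, $X$ being tight. So the degree is one. Reversals inside $X$ do not change the side $Y$, and the same argument applies to them.
\end{proof}

\begin{lemma}\label{noring}
No system $X(t,t')$ arising from a cut of a reversal of $L$ is a ring.
\end{lemma}

\begin{proof}
Suppose it is, and take a pair $j\subseteq X$. A ring has no hosts. For length at least five, its only tight sets are pairs and their complements, and for the triangle one checks this directly.

Let $S$ be a host in $L$ of an element of $j$. If $S$ misses $Y$, it is a host in the ring. Otherwise $S\cup Y$ gives one, unless $S\cup Y=E-j$, in which case $S\cap X$ does. So $j$ has no hosts in $L$.

By Lemma~\ref{pair}, one of the two minors at $j$ is disconnected. The set $Y$ lies in one of its components. Otherwise $Y$ would split into two parts with $\kappa=1$ in $L$, and would be a pair. Another component therefore lies in $X$, and is also a component of the corresponding minor of the ring. But that minor is symmetric and irreducible, so each of its components meets every pair. This is a contradiction.
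\end{proof}

\subsection{End of the Proof}

Suppose that $X(t,t')$ is assembled. Its pieces form a path from $e_t$ to $e_{t'}$. In each piece the two connecting elements belong to one block, so a ring piece would contradict Lemma~\ref{noring}. Thus every piece consists of two connecting elements and one element of $X$. The pieces are alternately of rank one and rank two, since $X$ contains no parallel or series elements.

If $|X|$ is odd, the end elements of $X$ are attached at $t$ and at $t'$. If $|X|$ is even, both are attached at the same one of these two points. In the even case no other point is attached. Indeed, a circuit through $e_t$ and $e_{t'}$ contains at least two elements of $X$, and so does a cocircuit.

Choose $X$ minimal among the sides of cuts of $L$. Then $X(t,t')$ has no cuts. So, by Lemma~\ref{edge} and induction, it is assembled for every edge $(t,t')$ of $Y$, and this remains true after reversals inside $Y$. In particular $X$ has an attached point $t$, and hence an edge $(t,t')$.

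After reversals inside $Y$, the system $Y(t,t')$ is assembled. By (\ref{common}), $|Y|$ is even and $Y$ is attached at $t'$. So $Y$ has an edge $(t',t'')$. By (\ref{common}) again, $|X|$ is even and its only attached point is $t''$. Hence $t''=t$.

Both sides are now paths between the same two functionals. Write $|X|=2a$ and $|Y|=2b$, with $a,b\ge2$. Give $e_t,e_{t'}$ the weights $p,-p$ in $X(t,t')$, and the opposite weights in $Y(t,t')$. Put $\tau=z_{e_t}/z_{e_{t'}}$. In a piece of rank two the coordinates are proportional to the weights, up to fixed factors. Therefore
\[
\tau=R_X(p)=c\prod_{i=1}^{a}\frac{p+\alpha_{2i-1}}{p+\alpha_{2i}},\qquad
\tau^{-1}=R_Y(p)=c'\prod_{i=1}^{b}\frac{p+\beta_{2i-1}}{p+\beta_{2i}}.
\]
Here $\alpha_k$ and $\beta_k$ are the partial sums of the weights along the two paths, with $\alpha_{2a}=\beta_{2b}=0$.

No factors cancel. For suppose that $\alpha_k=\alpha_l$ identically, with $l-k$ odd and positive. Then the elements $k+1,\dots,l$ of the path form a union of blocks, which is a side of a cut. The elements $k$ and $l$ are attached at the same point of this cut, contrary to (\ref{common}). The same holds for $Y$. A cancellation between the two products would require $\alpha_k=0$ or $\beta_k=0$ for an odd $k$, which we have just excluded.

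So $R_XR_Y=1$ has $a+b$ roots in $p$, counted with multiplicity and including infinity. The weights on the two sides are independent, and the expansion of $\log R_X$ at infinity has a nonzero term of order between $1$ and $a$. Hence at most $a$ roots are infinite.

Each finite root is nonzero, and depends on the weights of both sides, since each factor does so at any fixed $p\ne0$. So it gives generic weights for $X(t,t')$ and for $Y(t,t')$. It is a simple root, because the equation has nonzero derivative in the weights there. The two solutions have the same $\tau$ and glue to a solution of $L$, which is regular because its restrictions to $L_X$ and $L_Y$ are.

The degree of $L$ is therefore at least $b\ge2$, a contradiction. So $L$ has no cut, and by Section~\ref{nocut} it is a ring. This proves Proposition~\ref{prop} and Theorem~\ref{main}.\hfill$\square$

\section{Conclusions}

Among irreducible finite Markov chains, an entropy of Boltzmann form has only two sources. One is the multinomial counting of branchings, which underlies Shannon's entropy and the SSR entropies. The other is the reversible odd ring, where symmetry lets the visits fix the flows. Reversed excursions can hide these structures, but they create no new entropies.

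The proposal of \cite{HT} to combine many drivers and relaxations thus gives formulas of the same type exactly for the combinations listed in Theorem~\ref{main}. For these, the entropy and the conjugate variables $\log x_j$ are explicit, so the Legendre transformation can be carried out in closed form.

The theorem concerns the large-$N$ functional in discrete time, and formulas of type (\ref{boltz}). It does not classify exact multiplicities at finite $N$, entropies expressible by radicals, or chains in continuous time.

\begin{thebibliography}{99}

\bibitem{HTG} R. Hanel, S. Thurner and M. Gell-Mann, How multiplicity determines entropy and the derivation of the maximum entropy principle for complex systems, Proc. Natl. Acad. Sci. USA {\bf 111}, 6905 (2014).

\bibitem{Faces} S. Thurner, B. Corominas-Murtra and R. Hanel, Three faces of entropy for complex systems, Phys. Rev. E {\bf 96}, 032124 (2017).

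\bibitem{HT} R. Hanel and S. Thurner, Maximum configuration principle for driven systems with arbitrary driving, Entropy {\bf 20}, 838 (2018).

\bibitem{Hofer} M. Hofer, J. Korbel, R. Hanel and S. Thurner, Thermodynamics of driven systems with explicitly broken detailed balance, arXiv:2501.12192.

\bibitem{DV} M. D. Donsker and S. R. S. Varadhan, Asymptotic evaluation of certain Markov process expectations for large time, I, Commun. Pure Appl. Math. {\bf 28}, 1 (1975).

\bibitem{Kapranov} M. M. Kapranov, A characterization of $A$-discriminantal hypersurfaces in terms of the logarithmic Gauss map, Math. Ann. {\bf 290}, 277 (1991).

\bibitem{Huh} J. Huh, Varieties with maximum likelihood degree one, J. Algebr. Stat. {\bf 5}, 1 (2014).

\bibitem{CS} J. I. Coons and S. Sullivant, Quasi-independence models with rational maximum likelihood estimator, arXiv:2006.06832.

\bibitem{CHKO} O. Clarke, S. Ho\c{s}ten, N. Kushnerchuk and J. Oldekop, Matroid stratification of ML degrees of independence models, Algebr. Stat. {\bf 15}, 199 (2024).

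\bibitem{Brylawski} T. Brylawski, A combinatorial model for series-parallel networks, Trans. Amer. Math. Soc. {\bf 154}, 1 (1971).

\bibitem{BCN} P. Bolzern, P. Colaneri and G. De Nicolao, Maximum entropy reconstruction of discrete-time Markov chains under partial information, arXiv:2611.02982.

\bibitem{Pemmasani} A. Pemmasani, What the occupation law of a finite Markov chain determines: time reversal and principal minors, arXiv:2611.14587.

\bibitem{Loewy} R. Loewy, Principal minors and diagonal similarity of matrices, Linear Algebra Appl. {\bf 78}, 23 (1986).

\bibitem{CGGR} A. Chatterjee, S. Ghosh, R. Gurjar and R. Raj, Characterizing and testing principal minor equivalence of matrices, in Proc. STOC 2025.

\bibitem{GR} E. Gross and J. I. Rodriguez, Maximum likelihood geometry in the presence of data zeros, in Proc. ISSAC 2014.

\bibitem{Lovasz87} L. Lov\'asz, Matching structure and the matching lattice, J. Combin. Theory Ser. B {\bf 43}, 187 (1987).

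\bibitem{Oxley} J. Oxley, \emph{Matroid Theory}, 2nd ed. (Oxford University Press, 2011).

\bibitem{Schneider} H. Schneider, The concepts of irreducibility and full indecomposability of a matrix in the works of Frobenius, K\"onig and Markov, Linear Algebra Appl. {\bf 18}, 139 (1977).

\bibitem{Lovasz77} L. Lov\'asz, Flats in matroids and geometric graphs, in \emph{Combinatorial Surveys} (Academic Press, 1977), p. 45.

\end{thebibliography}

\end{document}
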